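# Sharp risk bounds for the design of trigonometric series estimators with Markovian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of $n$ design points for estimating a trigonometric series with $J$ terms under Gaussian Markov errors with a smooth positive noise intensity $\alpha(t)$. For $J\to\infty$ and $n/J\to\rho\in(1,\infty)$ we prove a sharp lower bound, over all designs and estimators, for the excess of the minimax risk over that of continuous observation. The optimal design density increases with $\alpha$ and never falls below the Nyquist density. Under a mild condition on the kernel we also find the limit of the designs proposed by Dette, Schorning and Konstantinou (2018). Their density decreases with $\alpha$, and it is strictly worse than the uniform density whenever $\alpha$ is not constant. Finally, for fixed odd $J\ge3$ and $n>J$ we construct kernels arbitrarily close to that of Brownian motion for which these designs have arbitrarily large minimax risk, while the risk of the equidistant design is below $1/6$.

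## 1 Introduction

Series estimators are a standard way to recover the function $f$ in the regression model

$$Y_{t_i}=f(t_i)+\varepsilon_{t_i},\qquad i=1,\dots,n. \tag{1.1}$$

If the errors are correlated, the choice of the points $t_i$ is a non-convex problem, and most of its theory concerns a fixed number of regression functions [see Sacks and Ylvisaker (1966, 1968) or Dette, Konstantinou and Zhigljavsky (2017)]. For trigonometric regression with a periodic stationary kernel, Dette, Pepelyshev and Zhigljavsky (2013) proved that the uniform approximate design is optimal for least squares estimation. Novak and Zhang (2016) determined optimal nodes for a single Fourier coefficient in the Sobolev space $H^1$, when there are enough nodes. In nonparametric regression, Benelmadani, Benhenni and Louhichi (2018) optimized the design density for a particular kernel estimator.

Our starting point is the work of Dette, Schorning and Konstantinou (2018), abbreviated DSK, on series estimation with Markovian errors. They derive an oracle estimator in continuous time, approximate it by a function of the data, and choose the points by minimizing the resulting criterion $\tilde\Psi=\operatorname{tr}(MB^{-1}M)$. This leaves two questions. How small can the mean integrated squared error be made by any design and any estimator? And how close do the minimizers of $\tilde\Psi$ come?

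We study both questions for the trigonometric basis, allowing the number $J$ of basis functions to be proportional to $n$. The highest frequencies are then sampled only a few times per period, so the expansions of Sacks and Ylvisaker do not apply. To our knowledge, neither the sharp constant nor the optimal design density was known for general Markovian errors in this situation.

Section 2 states the two design problems. Section 3 contains the lower bound and the designs attaining it. In Section 4 we show that $\tilde\Psi$ moves the points away from the regions where they are needed, and that for fixed $n$ and $J$ the resulting loss has no bound that is uniform over the kernels. Examples are given in Section 5, and the proofs are in Section 6.

## 2 Two design problems for series estimation

The errors in (1.1) come from a centered Gaussian process with known kernel $K(s,t)=u(s)v(t)$, $s\le t$. We assume throughout that

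$$u,v\in C^2[0,1],\qquad u(0)\ge0,\qquad v>0,\qquad \alpha:=u'v-uv'>0\ \text{ on }[0,1]. \tag{2.1}$$

With $q=u/v$ we have $\alpha=v^2q'$ and $\varepsilon_t=v(t)W(q(t))$ for a Brownian motion $W$ [see Doob (1949)]. The variance of $\varepsilon_{t+h}-\varepsilon_t$ is $\alpha(t)h+o(h)$, and we call $\alpha$ the *noise intensity*. As in DSK, a design is a set $T=\{0=t_1<\dots<t_n=1\}$.

Let $J=2m+1$, and let $\mathcal F_J$ be the real span of the functions $1$, $\sqrt2\cos(2\pi kt)$ and $\sqrt2\sin(2\pi kt)$, $1\le k\le m$. For an integer $d\ge0$, the minimax risk for the $d$-th derivative is

$$R_d(T)=\inf_{\hat g}\ \sup_{f\in\mathcal F_J}\ \mathbb E\int_0^1\big(\hat g(t)-f^{(d)}(t)\big)^2dt. \tag{2.2}$$

The infimum is over all estimators based on $T$, including the shrinkage estimator of DSK. It is attained by the best linear unbiased estimator (BLUE) [see Lehmann and Casella (1998), Chapter 5]. We write $R_d^c$ for the same quantity when the whole trajectory is observed. The first design problem is to minimize the normalized excess risk

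$$\Delta_d(T)=\pi^{2-2d}J^{1-2d}\,\{R_d(T)-R_d^c\}. \tag{2.3}$$

For the second problem, let $\Phi$ be the vector of the $J$ basis functions and put

$$M=\int_0^1\frac{(\Phi/v)'\,\{(\Phi/v)'\}^T}{q'}\,dt,\qquad \beta_i=\frac{(\Phi/v)(t_i)-(\Phi/v)(t_{i-1})}{\sqrt{q(t_i)-q(t_{i-1})}},\qquad B=\sum_{i=2}^n\beta_i\beta_i^T.$$

The criterion in Sections 4.2 and 4.3 of DSK is

$$\tilde\Psi(T)=\min\Big\{\sum_{i=2}^n\gamma_i^T\gamma_i:\ \sum_{i=2}^n\gamma_i\beta_i^T=M\Big\}=\operatorname{tr}(MB^-M), \tag{2.4}$$

where $B^-$ is a generalized inverse. We set $\tilde\Psi(T)=\infty$ if the constraint has no solution.

## 3 A sharp lower bound for the risk

In this section and in Section 4.1, $m\to\infty$ and $n/J\to\rho\in(1,\infty)$. A sequence of designs $T_m$ is described by the measures

$$\nu_m=\frac1J\sum_{t\in T_m}\delta_t .$$

With this normalization, density $1$ means one observation per parameter, which is the Nyquist density. If $p\in C^1[0,1]$, $p>1$ and $\int p=\rho$, the *regular designs* generated by $p$ are given by $\int_0^{t_i}p=\rho\,(i-1)/(n-1)$.

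Define

$$\kappa(y)=\frac{(\pi y/2)^2}{\sin^2(\pi y/2)}=\sum_{l\in\mathbb Z}\frac{y^2}{(y+2l)^2},\qquad H_d(p)=\int_0^1x^{2d-2}\{\kappa(x/p)-1\}\,dx\quad(p>\tfrac12). \tag{3.1}$$

In particular,

$$H_0(p)=1-\frac{\pi}{2p}\cot\frac{\pi}{2p}.$$

**Theorem 3.1** *Assume (2.1), and let $d\ge0$ and $n/J\to\rho\in(1,\infty)$.*

*(a) Let $T_m$ be any designs with $\nu_m\to\nu$ weakly, and let $p$ be the density of the absolutely continuous part of $\nu$. If $p<1$ on a set of positive measure, then $\Delta_d(T_m)\to\infty$. Otherwise*

$$\liminf_{m\to\infty}\Delta_d(T_m)\ \ge\ \int_0^1\alpha(t)H_d(p(t))\,dt. \tag{3.2}$$

*(b) For every measurable $p\ge1$ with $\int p=\rho$ there are designs with $\nu_m\to p\,dt$ for which $\Delta_d(T_m)$ converges to the right hand side of (3.2). If $d\ge1$, $p\in C^1[0,1]$ and $p>1$, the regular designs have this property.*

Part (a) needs no condition on the spacings, so it covers designs with clusters and gaps. The necessity of $p\ge1$ is an analogue of the density condition of Landau (1967).

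By (3.1), $\kappa(y)-1$ is a power series in $y^2$ with positive coefficients. Hence $H_d$ is decreasing and strictly convex, and $-H_d'$ maps $(\frac12,\infty)$ bijectively onto $(0,\infty)$. For a continuous function $w>0$ put

$$p_{d,w}(t)=\max\big\{1,\ (-H_d')^{-1}\big(\lambda/w(t)\big)\big\}, \tag{3.3}$$

where $\lambda>0$ is determined by $\int p_{d,w}=\rho$. This is a nondecreasing function of $w(t)$. Since $\rho>1$, it is constant only if $w$ is constant.

**Corollary 3.1** *Under the assumptions of Theorem 3.1,*

$$\lim_{m\to\infty}\ \inf_T\Delta_d(T)=\int_0^1\alpha\,H_d(p_{d,\alpha})\,dt,$$

*and every sequence of designs attaining this limit satisfies $\nu_m\to p_{d,\alpha}\,dt$.*

**Remark 3.1**

(1) For $d=0$ these results describe a term of order $1/J$ in the risk. For $d\ge1$ they describe the leading term, because Lemma 6.5 below gives $\pi^{2-2d}J^{1-2d}R_d^c\to\int\alpha/(2d-1)$.

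(2) As $p\to\infty$, we have $H_d(p)\sim c_dp^{-2}$ and $-H_d'(p)\sim2c_dp^{-3}$ with $c_d>0$. Therefore

$$p_{d,w}/\rho\ \to\ w^{1/3}\Big/\int_0^1 w^{1/3}\qquad\text{uniformly as }\rho\to\infty, \tag{3.4}$$

which is a cube root rule of Sacks–Ylvisaker type. For finite $\rho$ this rule can fail completely. If $\rho\min\alpha^{1/3}<\int\alpha^{1/3}$, a density proportional to $\alpha^{1/3}$ gives $\Delta_d\to\infty$.

(3) For $d=0$ the designs in Theorem 3.1(b) use $o(n)$ of their points to refine the grid near $0$ and $1$. Section 5.1 shows that this refinement cannot be omitted in general.

## 4 Efficiency of the designs minimizing $\tilde\Psi$

### 4.1 Many basis functions

Here we assume in addition that

$$v\text{ is constant}\qquad\text{or}\qquad v(0)\ne v(1). \tag{4.1}$$

This holds for the exponential kernel and for every time-changed Brownian motion.

**Theorem 4.1** *Assume (2.1), (4.1) and $n/J\to\rho\in(1,\infty)$, and put $p^\circ=p_{2,1/\alpha}$. Then*

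$$\lim_{m\to\infty}\frac{\inf_T\tilde\Psi(T)}{\pi^2J^3}=\int_0^1\frac{1/3+H_2(p^\circ)}{\alpha}\,dt.$$

*Every sequence $T_m^\circ$ with $\tilde\Psi(T_m^\circ)/\inf_T\tilde\Psi(T)\to1$ satisfies $\nu_m\to p^\circ dt$. If $\alpha$ is not constant, then for every $d\ge0$*

$$\liminf_{m\to\infty}\Delta_d(T_m^\circ)\ \ge\ \int_0^1\alpha H_d(p^\circ)\,dt\ >\ H_d(\rho)\int_0^1\alpha\,dt\ >\ \lim_{m\to\infty}\inf_T\Delta_d(T). \tag{4.2}$$

Thus the risk calls for more points where the noise is strong, whereas $\tilde\Psi$ puts more points where it is weak. The third term in (4.2) belongs to the uniform density. It is attained by the equidistant design if $d\ge1$, and after a refinement near the end points if $d=0$.

The reversal has a simple cause. The criterion $\tilde\Psi$ is the total variance of an unbiased estimator of $M\theta$, where $\theta$ is the vector of Fourier coefficients. Locally, $M$ contributes a factor $1/\alpha$ to the estimator, and this turns the weight $\alpha$ in the variance into $\alpha/\alpha^2$.

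### 4.2 Fixed sample size

For fixed $n$ and $J$ the same effect can make the whole risk arbitrarily large.

**Theorem 4.2** *Let $J\ge3$ be odd, $n\ge J+1$, $A>0$ and $0<\epsilon<1$. There is a function $\alpha\in C^\infty[0,1]$ with $0<\alpha\le1$ and $\alpha=1$ on $[\epsilon,1]$ such that the following holds for the kernel $K(s,t)=\int_0^{s\wedge t}\alpha$. Every $n$-point design with $\tilde\Psi(T)\le\inf\tilde\Psi+1$ has $R_0(T)\ge A$, whereas the equidistant design has $R_0<1/6$.*

This kernel differs from $s\wedge t$ by at most $\epsilon$. Since $R_0(T)$ is a minimax risk, no choice of estimator repairs such a design.

## 5 Examples

### 5.1 The exponential kernel and Brownian motion

For $K(s,t)=\exp(-L|s-t|)$ we have $\alpha=2L$, and for Brownian motion $\alpha=1$. In both cases $p_{d,\alpha}=p^\circ=\rho$, and

$$\lim_{m\to\infty}J\big\{\inf_TR_0(T)-R_0^c\big\}=\frac{\alpha}{\pi^2}\Big(1-\frac\pi{2\rho}\cot\frac\pi{2\rho}\Big).$$

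Even here the design can be improved. Consider Brownian motion and the equidistant design with $N=n-1>2m$ intervals. In the basis $e^{2\pi\mathrm ikt}$, $0<|k|\le m$, the matrices $M$ and $B$ are diagonal, with entries $(2\pi k)^2$ and $4N^2\sin^2(\pi k/N)$. Since $f(0)$ is observed without error, the error in the constant coefficient is minus the sum of the other errors, which are uncorrelated. Hence

$$R_0(T)=\sum_{k=1}^m\frac1{N^2\sin^2(\pi k/N)}\le\frac{N^2-1}{6N^2},\qquad R_0^c=\sum_{k=1}^m\frac1{\pi^2k^2}. \tag{5.1}$$

It follows that $\Delta_0(T)\to2H_0(\rho)$, which is twice the optimal value.

For a design with spacings $h_i$ we have

$$\tilde\Psi\ge\sum_{0<|k|\le m}\frac{(2\pi k)^4}{B_{kk}},\qquad B_{kk}=4\sum_i\frac{\sin^2(\pi kh_i)}{h_i},$$

with equality in the first relation if $B$ is diagonal. By Lemma 7 of Novak and Zhang (2016), equal spacings maximize $B_{kk}$ if $N\ge2.7|k|$. So for $\rho>1.35$ and large $m$ the equidistant design minimizes $\tilde\Psi$. Asymptotically its excess risk can be halved, and no larger reduction is possible.

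### 5.2 Brownian motion with growing intensity

Let $v=1$ and $u(t)=(e^{\gamma t}-1)/\gamma$ with $\gamma>0$, so that $\alpha(t)=e^{\gamma t}$. By (4.2), the lower limit of $\Delta_d(T_m^\circ)/\inf_T\Delta_d(T)$ is at least $\int\alpha H_d(p^\circ)\big/\int\alpha H_d(p_{d,\alpha})$. By (3.4), as $\rho\to\infty$ this bound tends to

$$\frac{\int\alpha^{5/3}\,\big(\int\alpha^{-1/3}\big)^2}{\big(\int\alpha^{1/3}\big)^3}=\frac{\sinh(5\gamma/6)}{5\sinh(\gamma/6)},$$

which is unbounded in $\gamma$. For $\gamma=6$ it is about $12.6$. The corresponding ratio for the uniform density is about $2.1$.

## 6 Technical details

Let $e_k(t)=e^{2\pi\mathrm ikt}$, and let $\mathcal T$ be the complex span of the $e_k$ with $|k|\le m$. We write $\langle f,g\rangle=\int_0^1f\bar g$ and $\hat g(j)=\langle g,e_j\rangle$. The $L^2$ norm is $\|\cdot\|$, and $\|g\|_W=\|g\|+\|g'\|$. The orthogonal projection onto $\mathcal T$ is $\Pi$. Except in the proof of Theorem 4.2, constants $C$ do not depend on $m$ or $k$.

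If $g$ is absolutely continuous with $g'\in L^2$, then $2\pi\mathrm ij\,\hat g(j)=\widehat{g'}(j)-g(1)+g(0)$. Therefore

$$\|(\Pi g)'\|+m\|g-\Pi g\|\le C\big(\|g'\|+\sqrt m\,|g(1)-g(0)|\big). \tag{6.1}$$

### 6.1 Variational form of the two criteria

Put $b=v'/v$ and $Df=v(f/v)'=f'-bf$. Let $\mathcal S_T$ consist of the functions $s$ for which $vs$ is constant on each cell $(t_{i-1},t_i)$. The linear statistics based on $T$ are

$$\int_0^1\bar s\,v\,d(Y/v)+\bar cY_0,\qquad s\in\mathcal S_T,\ c\in\mathbb C.$$

Such a statistic has mean $\langle Df,s\rangle+\bar cf(0)$ and variance $\int\alpha|s|^2+K(0,0)|c|^2$. The variance of the BLUE of $\hat f(k)$ is thus

$$V_k(T)=\min_{s\in\mathcal S_T,\,c}\Big\{\int\alpha|s|^2+K(0,0)|c|^2:\ \langle Df,s\rangle+\bar cf(0)=\langle f,e_k\rangle\ \ \forall f\in\mathcal T\Big\}. \tag{6.2}$$

Replacing $\mathcal S_T$ by $L^2$ gives the variance $V_k^c\le V_k(T)$ under continuous observation. Similarly, put

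$$\Psi_k(T)=\min_{s\in\mathcal S_T}\Big\{\int\alpha|s|^2:\ \langle Df,\,s-De_k/\alpha\rangle=0\ \ \forall f\in\mathcal T\Big\}. \tag{6.3}$$

Problem (2.4) separates into one problem of the form (6.3) for each basis function. Since traces are invariant under a unitary change of basis,

$$R_d(T)=\sum_{|k|\le m}(2\pi k)^{2d}V_k(T),\qquad\tilde\Psi(T)=\sum_{|k|\le m}\Psi_k(T), \tag{6.4}$$

where $0^0=1$, and likewise for $R_d^c$. All summands are even in $k$.

The first lemma lets us correct a small bias at a small cost. Its proof combines the inequalities of Wirtinger and Bernstein, as in Gröchenig (1992).

**Lemma 6.1** *Suppose that the largest spacing $h$ of $T$ satisfies $2mh\le\vartheta<1$, and that $m$ is large. Every linear functional $\ell$ on $\mathcal T$ with $|\ell(f)|\le\lambda\|f\|_W$ can be written as*

$$\ell(f)=\langle Df,s\rangle+\bar cf(0),\qquad s\in\mathcal S_T,\qquad\|s\|+|c|\le C\lambda,$$

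*where $C$ depends only on $K$ and $\vartheta$. If (4.1) holds and $\ell(f)$ depends only on $Df$, we can take $c=0$.*

**Proof.** Let $B_T(f)=\sum_i|(f/v)(t_i)-(f/v)(t_{i-1})|^2/\{q(t_i)-q(t_{i-1})\}$, and let $E$ be the operator that averages over each cell. On a cell $I=(t_{i-1},t_i)$,

$$\int_IDf=v(t_i)\{(f/v)(t_i)-(f/v)(t_{i-1})\}+\int_I\{1-v(t_i)/v\}\,Df.$$

Hence $\|EDf\|\le CB_T(f)^{1/2}+Ch\|Df\|$.

For $f\in\mathcal T$ we have $Df=\Pi Df+\Pi(bf)-bf$, so (6.1) gives $\|(Df)'\|\le2\pi m\|Df\|+C\sqrt m\|f\|_W$. Wirtinger's inequality $\|g-Eg\|\le(h/\pi)\|g'\|$, applied to $g=Df$, now yields

$$(1-\vartheta)\|Df\|\le CB_T(f)^{1/2}+Cm^{-1/2}\|f\|_W.$$

The identity $(f/v)(t)=(f/v)(0)+\int_0^tDf/v$ shows that

$$\|f\|_W\le C\big(\|Df\|+|f(0)|\big). \tag{6.5}$$

For large $m$ it follows that $\|f\|_W^2\le C\{B_T(f)+|f(0)|^2\}$. The expression in braces is the squared Euclidean norm of the vector formed by $f(0)$ and the normalized increments of $f/v$. So $\ell$ is a linear combination of these entries, with a coefficient vector of norm at most $C\lambda$. This is the required representation.

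If $v(0)\ne v(1)$, the same identity at $t=1$ and $f(1)=f(0)$ give $|f(0)|\le C\|Df\|$, so the term $f(0)$ can be dropped throughout. If $v$ is constant and $\ell(1)=0$, taking $f=1$ shows that $c=0$. $\square$

### 6.2 The variance of a single coefficient

The next inequality is the discrete analogue of a known bound for exponential sums [see Borwein and Erdélyi (1995), or Erdélyi (2016), Lemma 12.4].

**Lemma 6.2** *Let $w_j=\sum_{i=1}^Nc_iz_i^j$ with $|z_i|=1$. For every $\tau>0$ and either sign,*

$$\sum_{j\ge1}e^{-\tau j}|w_{\pm j}|^2\ge\frac{|w_0|^2}{e^{\tau N}-1}.$$

**Proof.** Put $r=e^{-\tau/2}$ and expand $\prod_i(z-rz_i)/(1-r\bar z_iz)=\sum_{j\ge0}a_jz^j$. This Blaschke product vanishes at the points $rz_i$, so $\sum_{j\ge0}a_jr^jw_j=0$. Also $|a_0|=r^N$ and $\sum_{j\ge1}|a_j|^2=1-r^{2N}$. The Cauchy–Schwarz inequality gives the claim for the plus sign. For the minus sign replace $z_i$ by $\bar z_i$. $\square$

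We call a bounded sequence $(r_m)$ in $L^2$ *invisible* if

$$\sum_{\delta m\le|j|\le(1-\delta)m}|\hat r_m(j)|^2\to0\qquad\text{for every }\delta>0.$$

This property is preserved under multiplication by a fixed trigonometric polynomial. By uniform approximation it is also preserved under multiplication by a continuous periodic function.

In Lemmas 6.3 to 6.5, $k=k_m$ satisfies $k/m\to x\in(0,1)$, and $a\in C^1[0,1]$ is positive. The statements also hold along subsequences.

**Lemma 6.3** *Let $\nu_m\to\nu$, with $p$ as in Theorem 3.1(a). Suppose that $s_m\in\mathcal S_{T_m}$ and that $(s_m-ae_k)$ is invisible. Then $p\ge(1+x)/2$ almost everywhere, and*

$$\liminf\int\alpha|s_m|^2\ge\int\alpha a^2\kappa(x/p).$$

**Proof.** We localize to a short interval, use Lemma 6.2 to bound the energy that the jumps of $s_m$ create at high frequencies, and then add up the intervals.

*Localization.* Fix an integer $L\ge3$, an interval $I=[i/L,(i+1)/L]$ with $1\le i\le L-2$, and $0<\eta<1/L$. Let $\chi$ be the convolution of $1_I$ with a smooth probability density supported in $[-\eta,\eta]$. With all functions extended periodically,

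$$\sum_{l=0}^{L-1}\chi(t+l/L)=1,\qquad L\hat\chi(Lj)=1_{\{j=0\}}.$$

Put $g=\chi s_m/a$, $y_j=L\hat g(k+Lj)$ and $\xi_j=(k+Lj)/m$. We have $\sum_l(g\bar e_k)(t+l/L)=\sum_jy_je_{Lj}(t)$, so Jensen's inequality gives

$$\sum_j|y_j|^2\le L\int\chi\,|s_m/a|^2=O(1). \tag{6.6}$$

The sequence $(g-\chi e_k)$ is invisible. Hence $y_0\to1$, and for $0<\delta<1-x$

$$\sum_{j\ne0,\ |\xi_j|\le1-\delta}\xi_j^2|y_j|^2\to0. \tag{6.7}$$

Here the terms with $|\xi_j|<\delta'$ contribute $O(\delta'^2)$ by (6.6), and $\delta'>0$ is arbitrary.

*The jumps.* Between design points, $g$ has the derivative $(\chi/(av))'\,vs_m$, which is bounded in $L^2$. Integration by parts gives $\xi_jy_j=w_j+\epsilon_j$, where $\sum_j|\epsilon_j|^2=O(m^{-2})$ and

$$w_j=\frac L{2\pi\mathrm im}\sum_{t\in T_m\cap\operatorname{supp}\chi}\{g(t+)-g(t-)\}\,\bar e_k(t)\,e^{-2\pi\mathrm iLjt}.$$

Fix $\bar p>L\nu(\operatorname{supp}\chi)$. For large $m$ this sum has at most $\lceil2m\bar p/L\rceil$ terms, and $w_0\to x$. Lemma 6.2, with $\tau L/m$ in place of $\tau$, gives

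$$\liminf\sum_{\pm j\ge1}e^{-\tau|\xi_j-\xi_0|}\,\xi_j^2|y_j|^2\ \ge\ x^2\sum_{l\ge1}e^{-2l\bar p\tau}.$$

By (6.7) we may keep only the terms with $\pm\xi_j>1-\delta$. For these, $|\xi_j-\xi_0|=|\xi_j|\mp\xi_0$. Thus, for every $\tau>0$,

$$\liminf\sum_{\pm\xi_j>1-\delta}e^{-\tau|\xi_j|}\,\xi_j^2|y_j|^2\ \ge\ x^2\sum_{l\ge1}e^{-\tau(2l\bar p\pm x)}. \tag{6.8}$$

By (6.6), the left hand side is $O(e^{-\tau(1-\delta)})$ as $\tau\to\infty$. The lower sign therefore forces $2\bar p-x\ge1-\delta$. Letting $\delta\to0$ gives $\bar p\ge(1+x)/2$.

Next we integrate (6.8) against $\tau\,d\tau$, using Fatou's lemma and $\int_0^\infty\tau e^{-\tau\xi}d\tau=\xi^{-2}$. Adding both signs and the term $j=0$, we obtain

$$\liminf L\int\chi\,|s_m/a|^2\ \ge\ \sum_{l\in\mathbb Z}\frac{x^2}{(x+2l\bar p)^2}=\kappa(x/\bar p).$$

*Summation.* The functions $\chi$ belonging to different intervals $I$ have sum at most $1$. Multiply the last inequality by $L^{-1}\min_{\operatorname{supp}\chi}(\alpha a^2)$ and sum over $I$. Letting $\eta\to0$ and $\bar p\downarrow L\nu(I)$, we find $L\nu(I)\ge(1+x)/2$ and

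$$\liminf\int\alpha|s_m|^2\ge\sum_I\frac1L\,\min_I(\alpha a^2)\ \kappa\Big(\frac x{L\nu(I)}\Big).$$

For almost every $t$, the interval $I$ containing $t$ satisfies $L\nu(I)\to p(t)$ as $L\to\infty$. Fatou's lemma completes the proof. $\square$

**Lemma 6.4** *For the regular designs generated by $p$ there are $s_m\in\mathcal S_{T_m}$ such that*

$$\int\alpha|s_m|^2\to\int\alpha a^2\kappa(x/p),\qquad\sup_{0\ne f\in\mathcal T}\frac{|\langle Df,\,s_m-ae_k\rangle|}{\|f\|_W}\to0.$$

**Proof.** Put $N=n-1$, $\Gamma(t)=\rho^{-1}\int_0^tp$ and $y(t)=x/(2p(t))$. Each cell contains one point at which $N\Gamma-\frac12$ is an integer. Let $s_m\in\mathcal S_{T_m}$ agree with $a\,\kappa(x/p)^{1/2}e_k$ at these points. If $\omega(t)$ denotes the fractional part of $N\Gamma(t)$, then uniformly

$$s_m=a\,\kappa(x/p)^{1/2}\,e_k\,e^{-2\pi\mathrm iy(\omega-1/2)}+o(1).$$

This proves the first claim. Expanding the last factor in a Fourier series in $\omega$ turns the main term into

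$$a(t)\sum_{l\in\mathbb Z}\frac{y(t)}{y(t)+l}\,e^{2\pi\mathrm i\{kt+lN\Gamma(t)\}}.$$

The term $l=0$ is $ae_k$. Since $y/(y+l)=y/l+O(l^{-2})$, the substitution $t\mapsto\Gamma(t)$ shows that the terms with $|l|>R$ have total $L^2$ norm $O(R^{-1/2})$, uniformly in $m$.

Now fix $l\ne0$. For $|j|\le m$, the phase $(k-j)t+lN\Gamma(t)$ has a derivative of modulus at least $N\min p/\rho-2m$, which exceeds a positive multiple of $m$. Its second derivative is $O(m)$. One integration by parts shows that the $j$-th Fourier coefficient of the $l$-th term is $O(1/m)$, uniformly in $|j|\le m$.

Hence $r=s_m-ae_k$ satisfies $\|\Pi r\|\to0$. By (6.1),

$$|\langle Df,r\rangle|\le\|Df\|\,\|\Pi r\|+\|bf-\Pi(bf)\|\,\|r\|=o(1)\|f\|_W.\qquad\square$$

**Lemma 6.5** *(a) We have $(2\pi k)^2V_k^c\to\int\alpha$.*

*(b) Let $\nu_m\to\nu$. If $p\ge(1+x)/2$ almost everywhere, then*

$$\liminf\,(2\pi k)^2V_k(T_m)\ge\int\alpha\,\kappa(x/p),\qquad\liminf\frac{\Psi_k(T_m)}{(2\pi k)^2}\ge\int\frac{\kappa(x/p)}\alpha.$$

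*Otherwise both lower limits are infinite.*

*(c) For regular designs the two sequences in (b) converge to these bounds. Moreover, $V_j^c\le V_j(T_m)\le C/(1+j^2)$ and $\Psi_j(T_m)\le C(1+j^2)$ for all $|j|\le m$ and large $m$. The assertions about $\Psi$ in (c) assume (4.1).*

**Proof.** By rescaling, $(2\pi k)^2V_k$ is the minimum in (6.2) under the constraint

$$\langle f',s-e_k\rangle=\langle bf,s\rangle-\bar cf(0)\qquad\forall f\in\mathcal T. \tag{6.9}$$

Taking $f=1$ gives $|c|\le C\|s\|$. Taking $f=e_j$ then shows that the $j$-th Fourier coefficient of $s-e_k$ is $O(\|s\|/|j|)$ for $0<|j|\le m$. So $(s-e_k)$ is invisible along every subsequence on which the minimum stays bounded.

Likewise, $\Psi_k/(2\pi k)^2$ is the minimum of $\int\alpha|s|^2$ under the constraint

$$\langle f',r\rangle=\langle bf,r\rangle\quad\forall f\in\mathcal T,\qquad\text{where }r=s-\frac{e_k}\alpha+\frac{be_k}{2\pi\mathrm ik\alpha}. \tag{6.10}$$

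If $\|s\|$ is bounded, then $(r)$ is invisible, and so is $(s-e_k/\alpha)$. Part (b) follows from Lemma 6.3 with $a=1$ and $a=1/\alpha$.

Regular designs satisfy the assumption of Lemma 6.1 for any $\vartheta\in(1/\min p,1)$ and large $m$. The uniform bounds in (c) follow from that lemma, because

$$|\langle f,e_j\rangle|\le\frac{C\|f\|_W}{1+|j|},\qquad|\langle Df,De_j/\alpha\rangle|\le C(1+|j|)\|f\|_W.$$

Also $|\langle bf,e_k\rangle|\le C\|f\|_W/k$. Therefore the functions of Lemma 6.4 satisfy (6.9) with $c=0$, or (6.10), up to an error $o(1)\|f\|_W$. Lemma 6.1 removes this error by a correction of norm $o(1)$. This proves (c).

Under continuous observation the same correction of $s=e_k$ gives $\limsup(2\pi k)^2V_k^c\le\int\alpha$. For the optimal $s$, the sequence $r=s-e_k$ is invisible. Approximating $\alpha$ in $L^2$ by trigonometric polynomials, we get $\langle r,\alpha e_k\rangle\to0$. Thus $\int\alpha|s|^2\ge\int\alpha+o(1)$, which proves (a). $\square$

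### 6.3 The low frequencies

For $d=0$ the coefficients with $k=o(m)$ need a separate estimate, because their BLUEs have boundary layers at $0$ and $1$.

**Lemma 6.6** *For the regular designs generated by $p$ and $0<\delta<1$,*

$$\limsup_{m\to\infty}\ m\sum_{|k|\le\delta m}\{V_k(T_m)-V_k^c\}\le C\{\delta+p(0)^{-2}+p(1)^{-2}\},$$

*where $C$ depends only on $K$ and on a positive lower bound for $\min p-1$.*

**Proof.** Let $(s,c)$ attain $V_k^c$, and put $\epsilon_k=1/(1+|k|)$. The normal equations for (6.2) give $s=DF/\alpha$ for some $F\in\mathcal T$ with $F(0)=K(0,0)c$. By (6.5) and Lemma 6.5(c), $\|s\|+\|F\|_W\le C\epsilon_k$.

Replace $s$ by the nearest element of $\mathcal S_T$ and correct the bias by Lemma 6.1. The resulting estimator differs from the continuous BLUE by an unbiased estimator of zero, which is uncorrelated with that BLUE. Hence

$$V_k(T)-V_k^c\le C\operatorname{dist}(s,\mathcal S_T)^2. \tag{6.11}$$

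Wirtinger's inequality applied to $vg$ gives $\operatorname{dist}(g,\mathcal S_T)\le Ch\|g\|_W$. The same bound holds on any union of cells, with $h$ the largest of their lengths.

*Structure of $s$.* Put $\Lambda(t)=\int_t^1(e_k+bs)$. For $f\in\mathcal T$ with $f(0)=0$, the constraint in (6.2) reads $\langle f',s-\Lambda\rangle=0$. Thus $\Pi(s-\Lambda-c')=0$, where $c'=\int(s-\Lambda)$. Let $P$ be the orthogonal projection onto $\mathcal T$ in $L^2(dt/\alpha)$. The last identity says that

$$F'=PG,\qquad G=bF+\alpha(\Lambda+c').$$

Here $\|G\|_\infty\le C\epsilon_k$ and $\|G'\|\le C$.

The operator $P$ is bounded on $L^2$ uniformly in $m$, and $Pg=\Pi g+P(g-\Pi g)$. By Bernstein's inequality, (6.1) therefore also holds with $P$ in place of $\Pi$. Put $\iota(t)=t$, $r_m=\iota-P\iota$ and $\zeta=G(1)-G(0)$. Applying (6.1) for $P$ to $G-\zeta\iota$ and to $\iota$, we obtain

$$s=\tilde s-\zeta\,r_m/\alpha,\qquad\|\tilde s\|_W\le C,\qquad|\zeta|\le C\epsilon_k,\qquad\|r_m\|_W\le C\sqrt m.$$

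With (6.11) this gives

$$V_k(T)-V_k^c\le Cm^{-2}+C\epsilon_k^2\operatorname{dist}(r_m/\alpha,\mathcal S_T)^2. \tag{6.12}$$

*Concentration of $r_m$.* Let $\mathcal L$ be the space of bounded sequences $(g_m)$ in $L^2$ with $\int_\eta^{1-\eta}|g_m|^2\to0$ for every $\eta>0$. Such sequences tend to zero in $L^1$. Multiplication by a bounded function preserves $\mathcal L$.

The projection $\Pi$ also preserves $\mathcal L$. Indeed, the part of $g_m$ on $[\eta/2,1-\eta/2]$ tends to zero in $L^2$. By the usual bound for the Dirichlet kernel, the projection of the remaining part is $O(\|g_m\|_{L^1}/\eta)$ on $[\eta,1-\eta]$.

With the multiplier $\mu=\min\alpha/\alpha$ we have

$$P=\sum_{l\ge0}\{\Pi(1-\mu)\}^l\,\Pi\mu,$$

and this series converges in operator norm uniformly in $m$. Hence $P$ preserves $\mathcal L$ as well.

The function $\iota-\Pi\iota$ has norm $O(m^{-1/2})$, and by summation by parts it is $O(1/(m\eta))$ on $[\eta,1-\eta]$. Consequently the sequence $\sqrt m\,r_m=(1-P)\sqrt m\,(\iota-\Pi\iota)$ belongs to $\mathcal L$.

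Now approximate $r_m/\alpha$ by zero on the cells contained in $[\eta,1-\eta]$, and use Wirtinger's inequality on the other cells. Letting $m\to\infty$ and then $\eta\to0$ gives

$$\limsup\,m\operatorname{dist}(r_m/\alpha,\mathcal S_T)^2\le C\{p(0)^{-2}+p(1)^{-2}\}.$$

Since $\sum_k\epsilon_k^2<\infty$, summing (6.12) proves the lemma. $\square$

### 6.4 Proofs of the main results

**Proof of Theorem 3.1.** For $x\in(0,1)$ let $k=\lceil xm\rceil$ and

$$\phi_m(x)=(k/m)^{2d-2}(2\pi k)^2\{V_k(T_m)-V_k^c\}\ \ge0.$$

By (6.4), the nonzero frequencies contribute $(2m/J)^{2d-1}\int_0^1\phi_m$ to $\Delta_d(T_m)$. Lemma 6.5(a), (b) and Fatou's lemma give (3.2). If $p<1$ on a set of positive measure, then $\phi_m(x)\to\infty$ for all $x$ close to $1$, and so $\Delta_d(T_m)\to\infty$. This proves (a).

For regular designs and $d\ge1$, Lemma 6.5(c) and dominated convergence give $\Delta_d(T_m)\to\int\alpha H_d(p)$. For $d=0$ we use dominated convergence for $|k|>\delta m$ and Lemma 6.6 for the other frequencies. Letting $\delta\to0$ yields

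$$\limsup\Delta_0(T_m)\le\int\alpha H_0(p)+C\{p(0)^{-2}+p(1)^{-2}\}. \tag{6.13}$$

Now let $p\ge1$ be measurable with $\int p=\rho$, and fix $\epsilon\in(0,1)$. The function $(1-\epsilon)p+\epsilon\rho$ is an $L^1$ limit of smooth functions that have integral $\rho$, are at least $1+\epsilon(\rho-1)/2$, and have end values tending to infinity. The constant in (6.13) is the same for all of them, and $H_d$ is Lipschitz on $[1,\infty)$. Letting $\epsilon\to0$ and choosing a diagonal sequence, we obtain designs with $\nu_m\to p\,dt$ and $\limsup\Delta_d(T_m)\le\int\alpha H_d(p)$. Together with (a) this proves (b). $\square$

**Proof of Corollary 3.1.** The number $p_{d,w}(t)$ is the unique minimizer of $w(t)H_d(p)+\lambda p$ over $p\ge1$. Hence $p_{d,w}$ is the unique minimizer of $\int wH_d(p)$ subject to $p\ge1$ and $\int p\le\rho$.

Every sequence $\nu_m$ has weakly convergent subsequences, and each limit has mass $\rho$. The limit of $\inf_T\Delta_d(T)$ now follows from Theorem 3.1. For a sequence attaining it, every limit measure has density $p_{d,\alpha}$. This density already has mass $\rho$, so there is no singular part. $\square$

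**Proof of Theorem 4.1.** Apply the argument for Theorem 3.1 to $(k/m)^2\,\Psi_k(T_m)/(2\pi k)^2$. If $\nu_m\to\nu$, it gives

$$\liminf\frac{\tilde\Psi(T_m)}{\pi^2J^3}\ge\int_0^1\frac{1/3+H_2(p)}\alpha\,dt$$

when $p\ge1$ almost everywhere, and an infinite lower limit otherwise. For regular designs the limit exists and equals the right hand side. The same approximation of $p^\circ$, and the argument for Corollary 3.1 with $w=1/\alpha$ and $d=2$, prove the first two assertions.

The first inequality in (4.2) is then Theorem 3.1(a). Since $p^\circ(t)$ is a nonincreasing function of $\alpha(t)$, the value $H_d(p^\circ(t))$ is a nondecreasing function of $\alpha(t)$. Chebyshev's integral inequality and Jensen's inequality give

$$\int\alpha H_d(p^\circ)\ \ge\ \int\alpha\int H_d(p^\circ)\ >\ H_d(\rho)\int\alpha,$$

where the last step is strict because $p^\circ$ is not constant. Finally, the unique minimizer $p_{d,\alpha}$ is not constant either, which proves the last inequality in (4.2). $\square$

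**Proof of Theorem 4.2.** In this proof the constants $c,C>0$ depend only on $m$ and $n$. We have $v=1$, so $Df=f'$ and $\mathcal S_T$ consists of step functions. For small $\delta>0$ put $\eta=\delta^{2m+1/2}$ and $r=n-2\ge2m$. Define

$$\alpha_0=\eta/i\ \text{ on }((i-1)\delta,i\delta]\quad(1\le i\le r),\qquad\alpha_0=1\ \text{ on }(r\delta,1].$$

We will show that $\tilde\Psi$ forces one design point to lie near each of the $r$ jumps. By (6.3), (6.4) and orthogonality,

$$\mathcal E(T):=\tilde\Psi(T)-\operatorname{tr}M=\sum_{|k|\le m}\min_s\int\alpha\,|s-e_k'/\alpha|^2,$$

where each minimum is subject to the constraint in (6.3).

*A design with a small criterion.* Take $\alpha=\alpha_0$ and $T_0=\{0,\delta,\dots,r\delta,1\}$. For $f\in\mathcal T$ let $Q(f)=\max_{i\le r}|f(i\delta)-f((i-1)\delta)|/\delta$. The trigonometric Lagrange polynomials for the nodes $0,\delta,\dots,2m\delta$ are

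$$\prod_{0\le j\le2m,\ j\ne i}\frac{\sin\pi(t-j\delta)}{\sin\pi(i-j)\delta},\qquad i=0,\dots,2m.$$

Their derivatives are $O(1/\delta)$ on $[0,r\delta]$ and $O(\delta^{-2m})$ on $[0,1]$. Interpolating $f-f(0)$, we get

$$|f'|\le CQ(f)\ \text{ on }[0,r\delta],\qquad|f'|\le C\delta^{1-2m}Q(f)\ \text{ on }[0,1].$$

The function $s_0=e_k'(0)\,1_{[0,r\delta]}/\alpha_0$ belongs to $\mathcal S_{T_0}$, and $|s_0-e_k'/\alpha_0|\le C\delta/\eta$ on $[0,r\delta]$. Since $\delta/\eta\le\delta^{-2m}$, it follows that

$$|\langle f',\,e_k'/\alpha_0-s_0\rangle|\le C\delta^{1-2m}Q(f).$$

By the Hahn–Banach theorem, this functional equals $\langle f',s_1\rangle$ for some $s_1\in\mathcal S_{T_0}$ that is supported in $[0,r\delta]$ and satisfies $|s_1|\le C\delta^{-2m}$. Then $s_0+s_1$ satisfies the constraint, and

$$\mathcal E(T_0)\le C\eta\,\delta^{1-4m}+C\le C\delta^{3/2-2m}. \tag{6.14}$$

Now obtain $\alpha\in C^\infty$, with values in $[\eta/r,1]$, by smoothing the jumps of $\alpha_0$ within distance less than $\delta/8$. The number $\mathcal E(T_0)$ depends continuously on $M$ and on the integrals of $\alpha$ over the cells, because $B$ is nonsingular on the nonconstant basis functions. So (6.14) remains true if the smoothing intervals are short enough.

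*All nearly optimal designs are concentrated.* Suppose that $T$ has no point within $\delta/4$ of some $i\delta$, $1\le i\le r$. Every $s\in\mathcal S_T$ is constant on that neighbourhood. There, $|e_1'/\alpha|=2\pi/\alpha$ takes two values differing by at least $\pi/\eta$, each on an interval of length $\delta/8$. Hence

$$\mathcal E(T)\ge c\,\delta/\eta=c\,\delta^{1/2-2m}.$$

For small $\delta$ this exceeds $\mathcal E(T_0)+1$. A design with $\tilde\Psi(T)\le\inf\tilde\Psi+1$ therefore has a point near each jump, and so all its $r$ interior points lie in $[0,n\delta]$.

*Concentrated designs have a large risk.* Let $f(t)=\sin^{2m}(\pi t)$, which belongs to $\mathcal F_J$ and vanishes at $0$ and $1$. For such a design, and with $B_T$ as in the proof of Lemma 6.1,

$$B_T(f)\le\int_0^{n\delta}\frac{(f')^2}\alpha+C\delta^{4m}\le C\delta^{2m-3/2}.$$

The Cauchy–Schwarz inequality in (6.2) gives $|\hat f(k)|^2\le B_T(f)V_k(T)$. Summing over $k$, we obtain $R_0(T)\ge c\,\delta^{3/2-2m}$. This tends to infinity as $\delta\to0$, so we can choose $\delta$ such that $R_0(T)\ge A$ and $n\delta\le\epsilon$.

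Finally, since $\alpha\le1$, no variance in (6.2) is larger than for Brownian motion. By (5.1), the equidistant design has $R_0<1/6$. $\square$
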